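\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ee}{\mathbf e}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{On Null Controls Independent of the Oscillation Scale\\ in the Homogenization of the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a bounded null control for the one-dimensional heat equation with diffusion coefficient $a(nx)$ can be chosen independently of the integer $n$. For every nonconstant periodic coefficient, we prove that the worst-case cost of a control common to the scales $k<n\le 2k$ is at least of order $\sqrt k$. We also prove that a generic $L^2$ datum has no bounded null control common to all $n\in E$ unless $E$ is a $\Lambda(2)$ set in Rudin's sense.

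The second obstruction is sharp for symmetric two-phase laminates with Diophantine volume fraction in $[1/4,3/4]$ and periods not exceeding the length of the control interval. For these media we characterize the infinite sets $E$ along which, for every $L^2$ datum, one bounded control steers all the equations exactly to zero. The criterion is an $L^1$ inequality for dilates of the corrector. It is exactly the $\Lambda(2)$ property when the control interval contains $(0,1/2)$. Whenever it holds, the norm- and time-optimal controls common to a tail of $E$ converge to the homogenized ones, and so do the optimal values.
\end{abstract}

\section{Introduction}

Consider a measurable $1$-periodic function $a$ with $K^{-1}\le a\le K$, where $K\ge1$. After rescaling time, we may assume that $\int_0^1a^{-1}=1$. Fix a nonempty open interval $I\subset(0,1)$. For $n\in\mathbb N=\{1,2,\dots\}$, let $z_n(\cdot;z_0,u)$ be the solution of
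\begin{equation}\label{eq:heat}
\begin{gathered}
\frac{\partial z}{\partial t}-\frac{\partial}{\partial x}\Big(a(nx)\frac{\partial z}{\partial x}\Big)=\mathbf 1_I\,u\qquad(t>0,\ x\in(0,1)),\\
z(t,0)=z(t,1)=0,\qquad z(0,\cdot)=z_0\in L^2(0,1).
\end{gathered}
\end{equation}
Data and controls are real-valued. We use the index $n=\infty$ for the homogenized equation, whose coefficient is $1$.

B\'arcena-Petisco and Tucsnak \cite{BT} proved that the norm- and time-optimal null controls of \eqref{eq:heat} in $L^\infty$ converge to those of the homogenized equation. They apply a homogenized control and then remove the remaining error by a short correction that depends on the period. We determine how far their theorems can be strengthened by removing this dependence.

For $E\subset\mathbb N$, define the norm- and time-optimal values for \emph{common} controls by
\begin{align*}
N_E(\tau;z_0)&=\inf\big\{\|u\|_{L^\infty((0,\tau)\times I)}:\ z_n(\tau;z_0,u)=0\ \text{ for every }n\in E\big\},\\
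\tau_E^*(M;z_0)&=\inf\big\{\tau>0:\ N_E(\tau;z_0)\le M\big\},
\end{align*}
with $\inf\emptyset=+\infty$. The corresponding homogenized values are $N_\infty$ and $\tau_\infty^*$. We also put
\[
\Gamma_E(\tau)=\sup_{\|z_0\|_{L^2}\le1}N_E(\tau;z_0),\qquad E_k=\{n\in E:\ n>k\}.
\]
Following Rudin \cite{Rudin}, $E$ is called a $\Lambda(p)$ set, for $p>1$, if $\|f\|_{L^p(0,1)}\le C\|f\|_{L^1(0,1)}$ for all finite sums $f=\sum_{n\in E}c_ne^{2\pi inx}$.

By \cite{BT}, $\Gamma_{\{n\}}(\tau)$ is bounded in $n$. The first theorem gives lower bounds for common controls.

\begin{theorem}\label{th:lower}
Assume that $a$ is not almost everywhere constant.
\begin{enumerate}
\item For every $\tau>0$ there is $c>0$ such that $\Gamma_{\{k+1,\dots,2k\}}(\tau)\ge c\sqrt k$ for all large $k$.
\item If $E$ is not a $\Lambda(2)$ set then, for all $z_0$ outside a meagre subset of $L^2(0,1)$, we have $N_{E_k}(\tau;z_0)=+\infty$ for every $k$ and every $\tau>0$.
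\end{enumerate}
\end{theorem}

The second assertion is sharp. To state this, let $\sigma=a^{-1}-1$, and let $\chi$ be the periodic primitive of $\sigma$ with zero mean, that is, the corrector. We call $a$ a \emph{Diophantine laminate} if it takes one value on $[-\theta,\theta]+\mathbb Z$ and a different value elsewhere, where, for some $c>0$ and $\nu\in\mathbb N$,
\begin{equation}\label{eq:dio}
\tfrac18\le\theta\le\tfrac38,\qquad \dist(r\theta,\mathbb Z)\ge c\,r^{-\nu}\qquad(r\in\mathbb N).
\end{equation}
Almost every $\theta\in[1/8,3/8]$ qualifies, and so does every algebraic irrational in this interval. The two values of $a$ are arbitrary. We shall use the following condition on $E$.
\begin{enumerate}
\item[(H)] There are $k\in\mathbb N$ and $C>0$ such that, for every finitely supported $(c_n)_{n\in E_k}$,
\[
\Big(\sum|c_n|^2\Big)^{1/2}\le C\int_I\Big|\sum c_n\chi(nx)\Big|\dd x .
\]
\end{enumerate}

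\begin{theorem}\label{th:iff}
Let $a$ be a Diophantine laminate and let $E$ be infinite, with $\min E\ge1/|I|$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] There is $\tau>0$ such that $N_E(\tau;z_0)<\infty$ for every $z_0\in L^2(0,1)$.
\item[\rm(b)] There is $C>0$ such that $\Gamma_E(\tau)\le e^{C/\tau}$ for every $\tau\in(0,1]$.
\item[\rm(c)] $E$ satisfies {\rm(H)}.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{pr:H}
Let $a$ be a Diophantine laminate. Then {\rm(H)} implies that $E$ is a $\Lambda(2)$ set. The converse holds if $I\supset(0,1/2)$, and also if $E\subset q\mathbb N$ for an integer $q\ge1/|I|$. For arbitrary $I$, {\rm(H)} holds if $E$ is a $\Lambda(p)$ set for some $p>2$ and its consecutive gaps tend to infinity.
\end{proposition}

Thus, for such a laminate, a single bounded control brings to rest all the equations with periods $2^{-j}\le|I|$. For generic data, no bounded control does this for all the periods $1/n$ with $n>k$. If $I\supset(0,1/2)$ and $E=\{4,9,16,\dots\}$, then (a) is equivalent to the assertion that the squares form a $\Lambda(2)$ set. This is part of a problem posed in \cite{Rudin}; see \cite{Lewko} for recent work on it.

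When common controls exist, they cost asymptotically nothing extra.

\begin{theorem}\label{th:conv}
Let $a$ and $E$ be as in Theorem \ref{th:iff}, and assume {\rm(H)}. For $z_0\ne0$ and $\tau,M>0$,
\[
N_{E_k}(\tau;z_0)\longrightarrow N_\infty(\tau;z_0),\qquad \tau^*_{E_k}(M;z_0)\longrightarrow\tau^*_\infty(M;z_0)\qquad(k\to\infty).
\]
For large $k$ both problems have optimal controls. Any choice of these controls, extended by zero, converges to the corresponding homogenized optimal control, weakly-$*$ in $L^\infty$ and strongly in $L^p$ for $1\le p<\infty$.
\end{theorem}

Null controllability that is uniform in the period goes back to L\'opez and Zuazua \cite{LZ}. For measurable coefficients it follows from the work of Alessandrini and Escauriaza \cite{AE}. Jena and Sufian \cite{JS} treated coupled systems. Time-optimal controls were homogenized by Tucsnak, Wang and Wu \cite{TWW} for a ball target, and in \cite{BT} for the target $\{0\}$. In all these works the control depends on the period.

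The simultaneous control of finitely many parabolic equations has also been studied. Constant diffusion coefficients are covered by the Kalman condition of Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG}. Burq and Moyano \cite{BM} steer a Dirichlet and a Neumann heat equation with the same control. For infinite families, L\"u and Zuazua \cite{LuZ} steer the average of the states to zero. We know of no earlier result in which one localized control steers each of infinitely many heat equations with different diffusion coefficients exactly to zero, nor of an earlier link between this question and $\Lambda(2)$ sets.

The reason for that link is the following. The equations approach one another as $n\to\infty$, and a control distinguishes the $n$-th one through the term $n^{-1}\chi(nx)$ in its eigenfunctions. A homogenized control leaves errors of size $n^{-1}$ times an $\ell^2$ sequence. Removing them resembles the interpolation of an $\ell^2$ sequence by Fourier coefficients of a bounded function. The main difficulty is to separate the equations at frequencies for which homogenization gives no information. We do this at the interfaces of the laminate, with only a polynomial loss.

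Our positive results concern Diophantine laminates only. Theorem \ref{th:lower} concerns worst-case or generic $L^2$ data, and we do not claim that the order $\sqrt k$ is optimal.

Section \ref{sec:lower} proves Theorem \ref{th:lower}. Section \ref{sec:sep} contains the separation argument, which leads in Section \ref{sec:obs} to an observability inequality for infinitely many equations. Theorems \ref{th:iff} and \ref{th:conv} are proved in Section \ref{sec:proofs}. The Appendix collects the facts on $\Lambda(2)$ sets, including Proposition \ref{pr:H}.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\ee(x)=e^{2\pi ix}$. We set $a_n(x)=a(nx)$, and define $\sigma_n$ and $\chi_n$ in the same way. For a finitely supported sequence $c$ on $\mathbb N$, we denote its $\ell^2$ norm by $|c|_2$ and put
\[
f_c(x)=\sum c_n\ee(nx),\qquad F_c=\sum c_n\chi_n .
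\]

\section{Lower bounds for arbitrary periodic coefficients}\label{sec:lower}

Let $A_n=-\partial_x(a_n\partial_x)$ with Dirichlet conditions. The \emph{flux} of a function $v$ is $a_nv'$. Denote by $(\lambda_j^n,e_j^n)_{j\ge1}$ the eigenpairs of $A_n$, where $\|e_j^n\|=1$ and the flux at $0$ is positive. Put $\lambda_j=\pi^2j^2$ and $e_j=\sqrt2\sin\pi jx$. The min--max principle gives $\lambda_j/K\le\lambda_j^n\le K\lambda_j$.

\subsection{Expansion of the eigenfunctions}

Expansions of the following type are classical; see \cite{CZ}. We need a crude version that is valid for all $j$ and $n$.

\begin{lemma}\label{le:eig}
For all $j,n\ge1$,
\[
|\lambda_j^n-\lambda_j|+\big\|e_j^n-e_j-n^{-1}(\chi_n-\chi(0))e_j'\big\|\le Cj^{12}n^{-2}.
\]
\end{lemma}

\begin{proof}
The left side is at most $Cj^2$, so we may assume that $j^5/n$ is smaller than a fixed small constant. Write $v=e_j^n$, $w=a_nv'$ and $\omega^2=\lambda_j^n$. Then $|v|\le Cj$ and $|w|\le Cj^2$. Let $\kappa(y)=\int_0^y\chi$, which is periodic, and set
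\[
V=v-n^{-1}\chi_nw-\omega^2n^{-2}\kappa(nx)v,\qquad W=w+\omega^2n^{-2}\kappa(nx)w .
\]
The equations $v'=(1+\sigma_n)w$ and $w'=-\omega^2v$ give
\[
V'=W+O(j^4n^{-2}),\qquad W'=-\omega^2V+O(j^5n^{-2}).
\]
Hence $Z=W/\omega+iV$ satisfies
\begin{equation}\label{eq:Z}
Z(x)=e^{i\omega x}Z(0)+O(j^4n^{-2}).
\end{equation}
At $x=0$ and $x=1$ we have $Z(x)=\omega^{-1}w(x)(1-i\omega\chi(0)/n)$.

Let $\alpha=w(0)/\omega>0$. By \eqref{eq:Z}, $w/\omega+iv=\alpha e^{i\omega x}+O(j^2/n)$. Since $\|v\|=1$, we get $\alpha\asymp1$. By Sturm's oscillation theorem, the argument of $w/\omega+iv$ increases by $j\pi$ on $[0,1]$. Thus $\omega=j\pi+O(j^2/n)$. Since $Z(1)/Z(0)$ is real, \eqref{eq:Z} gives $\sin\omega=O(j^4n^{-2})$, and therefore $\omega=j\pi+O(j^4n^{-2})$.

Returning from $Z$ to $v$, we find
\[
v=\frac{\alpha}{\sqrt2}\big(e_j+n^{-1}(\chi_n-\chi(0))e_j'\big)+O(j^5n^{-2}).
\]
The function in parentheses has norm $1+O(j^2n^{-2})$, because $\int_0^1e_je_j'=0$ and $\int_0^1\chi_ne_je_j'=O(j^2/n)$. Hence $\alpha=\sqrt2+O(j^5n^{-2})$.
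\end{proof}

It follows that, for $t\ge0$,
\begin{equation}\label{eq:mode}
\big\|e^{-\lambda_j^nt}e_j^n-e^{-\lambda_jt}\big(e_j+n^{-1}(\chi_n-\chi(0))e_j'\big)\big\|\le Cj^{12}n^{-2}e^{-\lambda_jt/(2K)}.
\end{equation}
Given $z_0$ and $u$, put
\begin{equation}\label{eq:gj}
g_j=e^{-\lambda_j\tau}z_0+\int_0^\tau e^{-\lambda_j(\tau-t)}\mathbf 1_Iu(t)\dd t,
\end{equation}
so that $\langle g_j,e_j\rangle=\langle z_\infty(\tau),e_j\rangle$. Suppose that $u=0$ on $(\tau-\delta,\tau)$, where $0\le\delta\le\tau$. Duhamel's formula and \eqref{eq:mode} give
\begin{multline}\label{eq:moment}
\big|\langle z_n(\tau),e_j^n\rangle-\langle g_j,e_j\rangle-n^{-1}\langle g_j,(\chi_n-\chi(0))e_j'\rangle\big|\\
\le Cj^{12}n^{-2}e^{-\lambda_j\delta/(2K)}\big(\|z_0\|+\|u\|_{L^\infty}\big).
\end{multline}
In particular, a null control common to infinitely many $n$ is also a null control for the homogenized equation.

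\subsection{Proof of Theorem \ref{th:lower}}

\begin{lemma}\label{le:nec}
There is $C=C(a,\tau)$ such that, if $\Gamma_E(\tau)<\infty$ and $c$ is finitely supported in $E$, then
\[
\|F_c\|\le C\big(1+\Gamma_E(\tau)\big)\Big(\|F_c\|_{L^1(I)}+\sum\frac{|c_n|}{n}+\Big|\sum c_n\Big|+\Big|\sum nc_n\Big|\Big).
\]
If $E$ is infinite, the last two terms can be omitted.
\end{lemma}

\begin{proof}
Let $\|z_0\|\le1$, and take a common null control with norm at most $1+\Gamma_E(\tau)$. Use \eqref{eq:moment} with $\delta=0$ and $j=1,2$. Multiply the expression inside the absolute value by $nc_n$, and sum over $n$. The function $g_j-e^{-\lambda_j\tau}z_0$ is supported in $\overline I$ and bounded by $C\|u\|_{L^\infty}$. Hence $|\int_0^1z_0e_j'F_c|$ is bounded by the right side of the asserted inequality. We conclude by taking the supremum over $z_0$, since $|e_1'|^2+|e_2'|^2$ is bounded below.

If $E$ is infinite, let $n\to\infty$ in \eqref{eq:moment}. This gives first $\langle g_j,e_j\rangle=0$ and then, because $\chi_n\rightharpoonup0$, also $\chi(0)\langle g_j,e_j'\rangle=0$. These are the coefficients that produced the last two terms.
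\end{proof}

The sets $\{z_0:N_E(\tau;z_0)\le R\}$ are convex and symmetric. They are closed, by weak-$*$ compactness of bounded sets of controls. If one of them has an interior point, it contains a ball centred at $0$. Consequently,
\begin{equation}\label{eq:baire}
\text{if }\{z_0:N_E(\tau;z_0)<\infty\}\text{ is not meagre, then }\Gamma_E(\tau)<\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We have $F_c(x)=\sum_{l\ne0}\widehat\chi(l)f_c(lx)$, and $\sum|\widehat\chi(l)|<\infty$ because $\chi$ is Lipschitz. Therefore
\begin{equation}\label{eq:L1}
\|F_c\|_{L^1(0,1)}\le C\|f_c\|_{L^1(0,1)}.
\end{equation}
Let $l_0$ be the least positive integer with $\widehat\chi(l_0)\ne0$, and put $\varrho=1+1/l_0$. If $c$ is supported in $(k,\varrho k]$, then $\widehat{F_c}(l_0n)=\widehat\chi(l_0)c_n$ for every $n$ in this interval. Thus
\begin{equation}\label{eq:block}
\|F_c\|\ge|\widehat\chi(l_0)|\,|c|_2 .
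\end{equation}

For the first assertion, fix a nonzero $\psi\in C_c^\infty(0,1/l_0)$ and take $c_n=(-1)^n\psi((n-k)/k)$. Then $|c|_2\asymp\sqrt k$ and $\sum|c_n|/n\le C$. Poisson summation shows that $\|f_c\|_{L^1}$, $|f_c(0)|$ and $|f_c'(0)|$ are bounded in $k$. Lemma \ref{le:nec}, \eqref{eq:L1} and \eqref{eq:block} give $\sqrt k\le C(1+\Gamma_{\{k+1,\dots,2k\}}(\tau))$.

For the second assertion we may assume that $E$ is infinite, since finite sets are $\Lambda(2)$. Suppose that the exceptional set is not meagre. Since $N_E$ is nonincreasing in $\tau$, \eqref{eq:baire} gives $\Gamma_{E_k}(\tau)<\infty$ for some integers $k$ and $\tau$. For large $i$ and $c$ supported in $E\cap(\varrho^i,\varrho^{i+1}]$, the same three estimates yield
\[
|c|_2\le C\|f_c\|_{L^1}+C\varrho^{-i/2}|c|_2 .
\]
Thus $|c|_2\le C\|f_c\|_{L^1}$ on these blocks, uniformly in $i$. The finitely many remaining blocks only change the constant.

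Now let $f$ be any trigonometric polynomial with spectrum in $E$, and let $f_i$ be its projections onto the blocks. Minkowski's inequality and the Littlewood--Paley inequality \cite[Chapter XV]{Zyg} give
\[
\|f\|^2\le C\sum_i\|f_i\|_{L^{3/2}}^2\le C\Big\|\Big(\sum_i|f_i|^2\Big)^{1/2}\Big\|_{L^{3/2}}^2\le C\|f\|_{L^{3/2}}^2 .
\]
Since $\|f\|_{L^{3/2}}\le\|f\|_{L^1}^{1/3}\|f\|^{2/3}$, the set $E$ is $\Lambda(2)$.
\end{proof}

\section{Separation of the scales in a laminate}\label{sec:sep}

From now on $a$ is a Diophantine laminate. Then $\chi$ is odd, $\chi(0)=0$, and for some $\beta\ne0$,
\begin{equation}\label{eq:chi}
\sigma=\beta\big(\mathbf 1_{[-\theta,\theta]+\mathbb Z}-2\theta\big),\qquad
\chi(y)=\sum_{l\ge1}b_l\sin2\pi ly,\qquad b_l=\frac{\beta\sin2\pi l\theta}{\pi^2l^2}.
\end{equation}
Since $\sin2\pi\theta\ge2^{-1/2}>\pi^2/6-1$, we have $|b_1|>\sum_{l\ge2}|b_l|$. Put $s_c=\sum c_n\sin2\pi nx$, so that $F_c(x)=\sum_lb_ls_c(lx)$. Integer dilations preserve $L^p$ norms of periodic functions, so the triangle inequality gives
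\begin{equation}\label{eq:riesz}
\|F_c\|_{L^p(0,1)}\asymp\|s_c\|_{L^p(0,1)}\quad(1\le p<\infty),\qquad\|F_c\|\asymp|c|_2 .
\end{equation}
See \cite{HLS} for the general theory of such dilation systems.

In this section the only assumption on $E$ is that, for some $\gamma\in(0,1/8)$,
\begin{equation}\label{eq:sparse}
\sum_{m\in E}m^{4\gamma-1}<\infty .
\end{equation}
By Lemma \ref{le:sparse}, this holds for every $\Lambda(2)$ set. Sums over $m$ are restricted to $E$. Constants may depend on $a$, $E$, $I$ and the compact subintervals of $I$ involved. They never depend on the functions considered or on their number.

The points $(j\pm\theta)/m$, $j\in\mathbb Z$, are the \emph{interfaces of order $m$}. Put $\Delta_mg=g(\cdot+1/m)-g$ and $r_0=\lceil8/\gamma^2\rceil$. Let $(w_m)_{m\in E}$ be functions in $W^{2,\infty}(\mathbb R)$, all but finitely many of them zero. We associate with them the measures
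\begin{equation}\label{eq:mu}
\mu_m=(\sigma_mw_m)'=\beta\sum_jw_m\big(\delta_{(j-\theta)/m}-\delta_{(j+\theta)/m}\big)+\sigma_mw_m'\dd x .
\end{equation}
We say that the family \emph{has bounds $(B,Q)$} if
\begin{gather}
\|\Delta_m^rw_m\|_{W^{2,\infty}(\mathbb R)}\le m^{1-r}B\qquad(m\in E,\ 0\le r\le r_0),\label{eq:A1}\\
\Big|\sum_m\mu_m(g)\Big|\le Q\|g\|_{C^2}\qquad(g\in C_c^\infty(I)).\label{eq:A2}
\end{gather}
The function $\sigma$ has a bounded periodic second primitive. Two further integrations by parts therefore give $|\mu_m(g)|\le Cm^{-1}B\|g\|_{C^3}$. By \eqref{eq:sparse},
\begin{equation}\label{eq:tail}
\sum_{m>R}|\mu_m(g)|\le CR^{-4\gamma}B\|g\|_{C^3}\qquad(R\ge1,\ g\in C_c^\infty(I)).
\end{equation}

\subsection{Testing at prime harmonics}

The first lemma gains almost two powers of $n$ over \eqref{eq:A1}. We use Vinogradov's estimate \cite[Chapter 25]{Dav}: if $|\alpha-h/q|\le q^{-2}$ with $h$ and $q$ coprime, then
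\begin{equation}\label{eq:vino}
\Big|\sum_{p\le X}\ee(p\alpha)\log p\Big|\le C\big(Xq^{-1/2}+X^{4/5}+X^{1/2}q^{1/2}\big)\log^4X,
\end{equation}
where $p$ runs over the primes.

\begin{lemma}\label{le:prime}
If $(w_m)$ has bounds $(B,Q)$ and $J\subset I$ is a compact interval, then
\[
\|w_n\|_{L^\infty(J)}\le C\big(n^{2\gamma-1}B+n^CQ\big)\qquad(n\in E).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:A1} we may assume that $n$ is large. Between consecutive interfaces, $w_n$ differs from its affine interpolant by at most $n^{-2}\|w_n''\|_{L^\infty}\le B/n$. It is thus enough to estimate $w_n(x_0)$ when $x_0$ is an interface of order $n$ in a slightly larger compact interval. Set
\[
P=n^{\gamma/2},\qquad\ell=P^{-\gamma/2},\qquad X=n^{\max\{8\nu,1/\gamma\}}.
\]
Fix $\eta_0\in C_c^\infty(0,1)$ with $\int\eta_0=1$ and $\int y^r\eta_0(y)\dd y=0$ for $1\le r<r_0$. Let $\eta(x)=\eta_0((x-x_0)/\ell)$, which is supported in $I$. Define
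\[
T_m(\xi)=\mu_m\big(\eta\,\ee(-\xi\,\cdot)\big),\qquad S_m^\pm=\sum_j(\eta w_m)\Big(\frac{j\pm\theta}{m}\Big).
\]

\textit{Step 1. Estimates for a single scale.}
We have $\Delta_m^i\mu_m=(\sigma_m\Delta_m^iw_m)'$. For $i\le r_0$, this measure has mass at most $Cm^{2-i}B$ on every unit interval. Moreover, $|\Delta_m^i\eta|\le C(m\ell)^{-i}$. By the discrete Leibniz rule, $\Delta_m^{r_0}(\eta\mu_m)$ has total mass at most $Cm^2B(m\ell)^{-r_0}$. Its Fourier transform is $(\ee(\xi/m)-1)^{r_0}T_m(\xi)$. Hence
\begin{equation}\label{eq:off}
|T_m(\xi)|\le Cm^2B\min\Big\{1,\big(\ell\dist(\xi,m\mathbb Z)\big)^{-r_0}\Big\}.
\end{equation}
The function $\eta\sigma_mw_m'$ has total variation at most $Cm^2B$. So if $\xi=rm$ with $r\in\mathbb N$, then \eqref{eq:mu} gives
\begin{equation}\label{eq:on}
T_m(\xi)=\beta\big(\ee(r\theta)S_m^--\ee(-r\theta)S_m^+\big)+O(m^2B/\xi).
\end{equation}

\textit{Step 2. Choice of the frequencies.}
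Let $d\in E$ divide $n$. Call a prime $p\in(X,2X]$ \emph{bad} for $d$ if $|pd-lm|<m^\gamma$ for some $l\in\mathbb N$ and some $m\in E$ with $m>P$ and $m\nmid d$. Call it \emph{good} otherwise. We count the bad primes due to a given $m$.

Suppose first that $m\le X$. Put $d'=\gcd(m,d)$ and $q=m/d'$, so that $2\le q\le X$. Then $m\nmid pd$, since otherwise $q$ would divide $p$. There are at most $2m^\gamma/d'$ possible nonzero values of $pd-lm$, and each determines $p$ modulo $q$. This gives at most $4Xm^{\gamma-1}$ bad primes.

If $m>X$, then $l\le4Xn/m$, and each $l$ accounts for at most $3m^\gamma$ primes. Summing over $m$ and using \eqref{eq:sparse}, the number of bad primes is at most
\[
CX\big(P^{-3\gamma}+nX^{-3\gamma}\big)\le CXn^{-3\gamma^2/2}.
\]

Next let $r$ be an integer with $1\le|r|\le2n$. By Dirichlet's theorem, there are coprime $h$ and $q$ with $1\le q\le X^{1/2}$ and $|qr\theta-h|\le X^{-1/2}$. Condition \eqref{eq:dio} forces $q|r|\ge cX^{1/(2\nu)}\ge cn^4$, so $q\ge cn^3$. Thus \eqref{eq:vino} gives
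\[
\Big|\sum_{X<p\le2X}\ee(pr\theta)\log p\Big|\le CX/n .
\]
Let $\mathbb E_d$ denote the average over the good primes, with weights proportional to $\log p$. Since $\sum_{X<p\le2X}\log p\sim X$, the last two displays imply
\begin{equation}\label{eq:equi}
|\mathbb E_d\,\ee(pr\theta)|\le Cn^{-\gamma^2}\qquad(1\le|r|\le2n).
\end{equation}

\textit{Step 3. Elimination of the other scales.}
Take $\xi=pd$, with $p$ good for $d$. By \eqref{eq:A2}, $|\sum_mT_m(\xi)|\le C\xi^2Q$. The terms with $m\nmid d$ fall into three ranges.
\begin{itemize}
\item Those with $m\le P$ contribute at most $CP^3B$, by \eqref{eq:off}.
\item If $P<m\le\xi^{1/\gamma}$, then $\dist(\xi,m\mathbb Z)\ge m^\gamma$ and $\ell\ge m^{-\gamma/2}$. By \eqref{eq:off}, $|T_m(\xi)|\le Cm^{-2}B$.
\item Those with $m>\xi^{1/\gamma}$ contribute at most $C\xi^{-4}\xi^3B$, by \eqref{eq:tail}.
\end{itemize}
For $m\mid d$ we use \eqref{eq:on}. The errors sum to at most $Cn^3B/X\le CB$. We obtain
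\[
\Big|\sum_{m\mid d}\big(\ee(p\theta d/m)S_m^--\ee(-p\theta d/m)S_m^+\big)\Big|\le C\big(P^3B+n^CQ\big).
\]
Multiply the sum by $\ee(\pm p\theta)$ and apply $\mathbb E_d$. The coefficient of $S_d^\pm$ has modulus one, and all the other coefficients are controlled by \eqref{eq:equi}. Let $Y$ be the maximum of $|S_d^\pm|$ over both signs and all $d\in E$ dividing $n$. Then
\[
Y\le C\big(P^3B+n^CQ\big)+Cn^{-\gamma^2}\,\#\{m:m\mid n\}\,Y .
\]
The number of divisors of $n$ is $n^{o(1)}$, so the last term can be absorbed. Hence
\begin{equation}\label{eq:Y}
|S_n^\pm|\le C\big(n^{3\gamma/2}B+n^CQ\big).
\end{equation}

\textit{Step 4. Recovery of the point value.}
Define the polynomial $\Pi(y)=\sum_{r<r_0}\binom{n\ell y}{r}\Delta_n^rw_n(x_0)$. Its coefficients are $O(nB)$ by \eqref{eq:A1}, and $\Pi(0)=w_n(x_0)$. For integers $0\le i\le n\ell$, Newton's forward difference formula gives
\[
\Big|w_n\Big(x_0+\frac in\Big)-\Pi\Big(\frac{i}{n\ell}\Big)\Big|\le\binom{i}{r_0}n^{1-r_0}B\le n\ell^{r_0}B\le\frac Bn .
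\]
Choose the sign in $S_n^\pm$ that corresponds to $x_0$. By Poisson summation, and since $n\ell\ge n^{1/2}$,
\[
\frac{S_n^\pm}{n\ell}=\int\eta_0\Pi+O\big((n\ell)^{-4}nB\big)+O(B/n)=w_n(x_0)+O(B/n).
\]
Together with \eqref{eq:Y} and $\ell^{-1}\le n^{\gamma/2}$, this proves the lemma.
\end{proof}

\subsection{Cauchy data at an interface}

\begin{lemma}\label{le:isolate}
Let $J'\subset I$ be a compact interval whose interior contains the compact interval $J$. There is $c_1>0$ with the following property. Suppose that $(w_m)$ has bounds $(B,Q)$, that $n\in E$ and $n\le L$, and that $x_0\in J$ is an interface of order $n$. Then, with $h=c_1L^{-\nu-2}$ and $i\in\{0,1\}$,
\[
|w_n^{(i)}(x_0)|\le C\Big(L^{-1}B+h^{-3}Q+h^{-i}\sum_{L<m\le h^{-2/\gamma}}\|w_m\|_{L^\infty(J')}\Big).
\]
\end{lemma}

\begin{proof}
For $m\le L$ with $m\ne n$, the distance from $x_0$ to an interface of order $m$ is at least
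\[
\frac1{mn}\min_\pm\dist\big((m\pm n)\theta,\mathbb Z\big)\ge cL^{-\nu-2}.
\]
The other interfaces of order $n$ are at distance at least $1/(4n)$. So for small $c_1$, the interval $[x_0-h,x_0+h]$ lies in $J'$, and $x_0$ is its only interface of order at most $L$.

Take $g=h^{-i}\zeta((x-x_0)/h)$ with $\zeta\in C_c^\infty(-1,1)$. If $i=0$, choose $\zeta(0)=1$. If $i=1$, choose $\zeta$ odd with $\int_0^1\zeta=1$. In both cases \eqref{eq:mu} and \eqref{eq:A1} give
\[
\mu_n(g)=\pm\beta w_n^{(i)}(x_0)+O(hnB),\qquad\mu_m(g)=O(hmB)\quad(m\le L,\ m\ne n).
\]
The errors sum to $O(hL^2B)=O(B/L)$. For $L<m\le h^{-2/\gamma}$, we use $|\mu_m(g)|\le C\|g'\|_{L^1}\|w_m\|_{L^\infty(J')}$. By \eqref{eq:tail}, the remaining terms contribute $O(h^4B)$. The result follows from \eqref{eq:A2}.
\end{proof}

\begin{proposition}\label{pr:static}
Let $J\subset I$ be a compact interval. There are $r_1\in\mathbb N$ and $C>0$ with the following property. Let $v_m\in\bigcap_r\mathcal D(A_m^r)$, $m\in E$, be zero for all but finitely many $m$, and assume that
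\[
\|A_m^{r_1}v_m\|\le mB\quad(m\in E),\qquad\Big\|\sum_mA_m^kv_m\Big\|_{L^1(I)}\le Q\quad(0\le k\le r_1).
\]
If $n\in E$, $n\le L$, and $x_0\in J$ is an interface of order $n$, then
\[
|(A_nv_n)(x_0)|+\big|\big(a_n(A_nv_n)'\big)(x_0)\big|\le C\big(L^{-1}B+L^CQ\big).
\]
\end{proposition}

\begin{proof}
Put $k_0=\nu+2$ and $r_1=k_0+r_0+2$. Extend $v_m$ to an odd $2$-periodic function. Since $a_m$ is even, this extension intertwines $A_m$ with the operator $\widetilde A_m=-\partial_x(a_m\partial_x)$ on $\mathbb R/2\mathbb Z$. Set $w_{m,k}=a_m(\widetilde A_m^kv_m)'$. Then
\begin{equation}\label{eq:wk}
w_{m,k}'=-\widetilde A_m^{k+1}v_m,\qquad w_{m,k}''=-a_m^{-1}w_{m,k+1}.
\end{equation}

We first check that each family $(w_{m,k})_m$, $0\le k\le k_0$, has bounds $(CB,CQ)$. The operator $\Delta_m$ commutes with $\widetilde A_m$ and with multiplication by $a_m$. Moreover,
\[
\|\Delta_mg\|_{L^2}\le Cm^{-1}\|\widetilde A_m^{1/2}g\|_{L^2},\qquad\|a_mg'\|_{W^{2,\infty}}\le C\|(1+\widetilde A_m)^2g\|_{L^2}.
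\]
Iterating the first inequality and using the second gives \eqref{eq:A1}. Condition \eqref{eq:A2} follows from the identity
\[
(\sigma_mw_{m,k})'=(A_m^kv_m)''+A_m^{k+1}v_m\qquad\text{in }(0,1).
\]

Now combine Lemma \ref{le:prime}, Lemma \ref{le:isolate} with $i=0$, and \eqref{eq:sparse}. For $n\le L$ and $k\le k_0$, at every interface $x$ of order $n$ in a given compact subset of $I$, we get
\begin{equation}\label{eq:flux}
|w_{n,k}(x)|\le C\big(L^{-2\gamma}B+L^CQ\big).
\end{equation}
Taking $k=1$ and replacing $L$ by $L^{1/(2\gamma)}$ gives the required bound for the flux of $A_nv_n$.

Next take $L=n^{k_0/\gamma}$ in \eqref{eq:flux}. Let $G$ be an interval between consecutive interfaces of order $n$, contained in the given compact set. By \eqref{eq:wk},
\[
\|w_{n,k}\|_{L^\infty(G)}\le C\big(n^{-2k_0}B+n^CQ\big)+Cn^{-2}\|w_{n,k+1}\|_{L^\infty(G)}.
\]
Iterate this for $k=0,\dots,k_0-1$, and use $\|w_{n,k_0}\|_{L^\infty}\le CnB$. For any compact interval $J'\subset I$, we obtain
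\[
\|w_{n,0}\|_{L^\infty(J')}\le C\big(n^{1-2k_0}B+n^CQ\big)\qquad(n\in E),
\]
the case of bounded $n$ being trivial. Finally, apply Lemma \ref{le:isolate} with $i=1$ to $(w_{m,0})$. Since $w_{n,0}'=-A_nv_n$ and $h^{-1}\sum_{m>L}m^{1-2k_0}\le CL^{-\nu}$, this gives the bound for $(A_nv_n)(x_0)$.
\end{proof}

\section{Final state observability for infinitely many heat equations}\label{sec:obs}

We need two facts about a single equation. The first rests on the power series in $\partial_t$ used in the flatness method; see \cite{MRR}.

\begin{lemma}\label{le:cauchy}
There are $C>0$ and $\vartheta\in(0,1)$, depending only on $K$, with the following property. Let $\varphi(t)=e^{-tA_n}f$, $x_0\in(0,1)$ and $s\in(0,1]$, and put $g(t)=(A_n\varphi,\,a_n\partial_xA_n\varphi)(t,x_0)$. Then
\[
\sup_{[s,2s]}\|\varphi(t)\|\le e^{C/s}\Big(\sup_{[s,2s]}|g|\Big)^\vartheta\|f\|^{1-\vartheta}.
\]
\end{lemma}

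\begin{proof}
By density, we may assume that $f$ is a finite sum of eigenfunctions. The function $g$ is holomorphic, and $|g(t)|\le C(\operatorname{Re}t)^{-2}\|f\|$ for $\operatorname{Re}t>0$. Apply the two-constants theorem in the complex $3s/4$-neighbourhood of $[s,2s]$, slit along this segment. On the $s/2$-neighbourhood, it gives
\[
|g|\le g_*:=Cs^{-2}\Big(\sup_{[s,2s]}|g|\Big)^\vartheta\|f\|^{1-\vartheta}.
\]
By scaling, $\vartheta$ is an absolute constant.

Successive integrations show that every solution of $(a_ny')'=\zeta y$ has the form
\[
y(x)=\sum_{k\ge0}\zeta^kp_k(x)\cdot(y,a_ny')(x_0),\qquad|p_k(x)|\le\frac{2K^{k+1}}{(2k)!}.
\]
Applying this to each eigenfunction gives $A_n\varphi(t,x)=\sum_kp_k(x)\cdot g^{(k)}(t)$. For $t\in[s,2s]$, Cauchy's inequalities give $|g^{(k)}(t)|\le k!(2/s)^kg_*$. Hence $\|A_n\varphi(t)\|\le2Ke^{2K/s}g_*$, and we conclude because $A_n\ge\pi^2/K$.
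\end{proof}

The second fact is the classical estimate
\[
|d_j|\le j\,e^{C/T+\lambda_jT}\Big\|\sum_id_ie^{-\lambda_it}\Big\|_{L^2(0,T)}\qquad(0<T\le1),
\]
which expresses the cost of fast boundary controls for the heat equation \cite{FR,Sei}. Let $\mathcal P(t)=\sum_id_ie^{-\lambda_it}$, with $d_i$ of polynomial growth. Applying the estimate with $T=s/2$ to the function $t\mapsto\int_s^{3s/2}\mathcal P(t+t')\dd t'$ gives
\begin{equation}\label{eq:muntz}
|d_j|\le e^{C/s+2\lambda_js}\int_s^{2s}|\mathcal P(t)|\dd t\qquad(0<s\le1).
\end{equation}

\begin{theorem}\label{th:obs}
Let $a$ be a Diophantine laminate, and let $E$ satisfy {\rm(H)} and $\min E\ge1/|I|$. There is $C>0$ such that, for every $\tau\in(0,1]$ and every finitely supported family $(f_n)_{n\in E}$ in $L^2(0,1)$,
\[
\Big(\sum_{n\in E}n^{-2}\|e^{-\tau A_n}f_n\|^2\Big)^{1/2}\le e^{C/\tau}\int_0^\tau\!\!\int_I\Big|\sum_{n\in E}e^{-tA_n}f_n\Big|\dd x\dd t .
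\]
\end{theorem}

\begin{proof}
By Proposition \ref{pr:H} and Lemma \ref{le:sparse}, \eqref{eq:sparse} holds. Put
\[
\varphi_n(t)=e^{-tA_n}f_n,\qquad\Phi=\sum\varphi_n,\qquad B(t)^2=\sum n^{-2}\|\varphi_n(t)\|^2 .
\]
Fix $T\in(0,1]$, and write $s=T/(4K)$, $B=B(0)$ and $Q=\|\Phi\|_{L^1((0,T)\times I)}$. Let $R\ge k$, where $k$ is the integer in (H).

\textit{Step 1. The scales $n\le R$.}
Let $J$ be the closed interval concentric with $I$ and of length $3|I|/4$. Consecutive interfaces of order $n$ are at most $3/(4n)$ apart. Hence $J$ contains an interface $x_n$ of each order $n\in E$. Let $g_n$ be the function of Lemma \ref{le:cauchy} associated with $\varphi_n$ and $x_n$.

Let $L\ge R$ and $t\in[s,2s]$. Take a smooth probability density $\rho$ supported in $(t,t+s/L^2)$, with $|\rho^{(i)}|\le C_i(L^2/s)^{i+1}$. Set $v_m=\int\rho(t')\varphi_m(t')\dd t'$. Then
\[
\|A_m^{r_1}v_m\|\le Cs^{-r_1}mB,\qquad\sum_mA_m^iv_m=\int\rho^{(i)}(t')\Phi(t')\dd t' .
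\]
Proposition \ref{pr:static} therefore gives $|\int\rho g_n|\le Cs^{-C}(L^{-1}B+L^CQ)$ for $n\le R$. Since $|g_n'|\le Cs^{-3}nB$ on $[s,3s]$, it follows that
\[
\sup_{[s,2s]}|g_n|\le\epsilon:=Cs^{-C}\big(L^{-1}B+L^CQ\big).
\]
By Lemma \ref{le:cauchy} and Young's inequality, for $t\in[s,2s]$ and $n\le R$,
\[
\|\varphi_n(t)\|\le e^{C/s}\epsilon^\vartheta(RB)^{1-\vartheta}\le e^{C/s}\big(R^{3/\vartheta}\epsilon+R^{-2}B\big).
\]
Choosing $L=R^{2+3/\vartheta}$, we obtain
\begin{equation}\label{eq:low}
\sum_{n\le R}\sup_{[s,2s]}\|\varphi_n(t)\|\le e^{C/s}\big(R^{-1}B+R^CQ\big).
\end{equation}

\textit{Step 2. The scales $n>R$.}
Put $c_{nj}=n^{-1}\langle f_n,e_j^n\rangle$, so that $\sum_{n,j}|c_{nj}|^2=B^2$. Define
\[
\alpha_j=\sum_{n>R}nc_{nj},\qquad H_j=\sum_{n>R}c_{nj}\chi_n,\qquad G_j=\alpha_je_j+e_j'H_j .
\]
By \eqref{eq:mode} and the Cauchy--Schwarz inequality, for $t\in[s,2s]$,
\[
\Big\|\sum_{n>R}\varphi_n(t)-\sum_je^{-\lambda_jt}G_j\Big\|\le C\sum_{n>R}\sum_j\frac{|c_{nj}|}{n}j^{12}e^{-\lambda_js/(2K)}\le Cs^{-C}R^{-1/2}B .
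\]
Together with \eqref{eq:low}, this bounds the norm of $\sum_je^{-\lambda_jt}G_j$ in $L^1((s,2s)\times I)$ by $e^{C/s}\mathcal E$, where $\mathcal E=R^{-1/2}B+R^CQ$. Apply \eqref{eq:muntz} at each $x\in I$ and integrate. We get
\[
\|G_j\|_{L^1(I)}\le e^{C/s+2\lambda_js}\mathcal E .
\]
We have $\inf_j\int_Ie_j^2>0$ and $|\int_I\chi_ne_je_j'|\le Cj^2/n$. Testing $G_j$ against $e_j$ on $I$ therefore gives
\[
|\alpha_j|+\|e_j'H_j\|_{L^1(I)}\le C\|G_j\|_{L^1(I)}+Cj^2R^{-1/2}B .
\]
For $\delta>0$, the set $\{x\in(0,1):|e_j'(x)|<\delta\}$ has measure at most $C\delta$, uniformly in $j$. Thus
\[
\|H_j\|_{L^1(I)}\le\delta^{-1}\|e_j'H_j\|_{L^1(I)}+C\delta^{1/2}\|H_j\| .
\]
By (H) and \eqref{eq:riesz}, the last term can be absorbed when $\delta$ is a small constant. Hence
\[
\Big(\sum_{n>R}|c_{nj}|^2\Big)^{1/2}\le C\|e_j'H_j\|_{L^1(I)}\le j^2e^{C/s+2\lambda_js}\mathcal E .
\]
Since $\lambda_j^nT\ge4\lambda_js$, we can multiply by $e^{-4\lambda_js}$ and sum over $j$ to obtain
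\begin{equation}\label{eq:high}
\Big(\sum_{n>R}n^{-2}\|\varphi_n(T)\|^2\Big)^{1/2}\le e^{C/s}\mathcal E .
\end{equation}

\textit{Step 3. Telescoping.}
We finish with the argument of Miller \cite{Miller}. Take $R=k\delta^{-2}$ in \eqref{eq:low} and \eqref{eq:high}. For some $C_1>0$,
\[
B(T)\le e^{C_1/T}\big(\delta B(0)+\delta^{-C_1}Q\big)\qquad(0<\delta,T\le1).
\]
Choose $\delta=e^{-(C_1+1)/T}$ and put $C_2=C_1(C_1+2)$. After a translation in time,
\[
e^{-C_2/T}B(t+T)-e^{-(C_2+1)/T}B(t)\le\|\Phi\|_{L^1((t,t+T)\times I)}.
\]
Let $q=C_2/(C_2+1)$, and apply this on each interval $(q^{i+1}\tau,q^i\tau)$, $i\ge0$. The left sides telescope. As $B(t)$ is bounded, their sum is $e^{-C_2/((1-q)\tau)}B(\tau)$.
\end{proof}

\begin{corollary}\label{co:corr}
Under the assumptions of Theorem \ref{th:obs}, let $\tau\in(0,1]$, and let $y_n\in L^2(0,1)$ satisfy $\sum_{n\in E}n^2\|y_n\|^2<\infty$. There is a control $u$ such that $z_n(\tau;y_n,u)=0$ for every $n\in E$, and
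\[
\|u\|_{L^\infty((0,\tau)\times I)}\le e^{C/\tau}\Big(\sum_{n\in E}n^2\|y_n\|^2\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
Consider the subspace of $L^1((0,\tau)\times I)$ formed by the finite sums $\sum e^{-(\tau-t)A_n}f_n$. By Theorem \ref{th:obs}, the functional that sends such a sum to $-\sum\langle y_n,e^{-\tau A_n}f_n\rangle$ is well defined, and its norm is at most the asserted bound. The Hahn--Banach theorem represents it by a function $u\in L^\infty$. Taking a single nonzero $f_n$, we get $\langle z_n(\tau;y_n,u),f_n\rangle=0$ for every $f_n\in L^2(0,1)$.
\end{proof}

\section{Proof of Theorems \ref{th:iff} and \ref{th:conv}}\label{sec:proofs}

We use the following facts about the homogenized equation; see \cite[Theorems 3.2--3.4]{Tuc} and \cite[Sections 2--3]{BT}. For $\tau\le1$, its null-control cost in $L^\infty$ is at most $e^{C/\tau}$. For $z_0\ne0$, the function $N_\infty(\cdot;z_0)$ is positive and continuous, and $N_\infty(\tau_\infty^*(M;z_0);z_0)=M$. The norm- and time-optimal controls exist, are unique and have constant modulus.

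The errors left by a homogenized control have exactly the summability that Corollary \ref{co:corr} requires.

\begin{lemma}\label{le:res}
Let $u\in L^\infty$ steer the homogenized equation from $z_0$ to zero at time $\tau_1$, and extend it by zero. For $\delta\in(0,1]$, put $y_n=z_n(\tau_1+\delta;z_0,u)$. Then
\[
\Big(\sum_{n\ge1}n^2\|y_n\|^2\Big)^{1/2}\le C\delta^{-C}\big(\|z_0\|+\|u\|_{L^\infty}\big).
\]
\end{lemma}

\begin{proof}
Normalize so that $\|z_0\|+\|u\|_{L^\infty}\le1$, and define $g_j$ by \eqref{eq:gj} with $\tau=\tau_1+\delta$. Then $\langle g_j,e_j\rangle=0$ and $\|g_j\|\le Ce^{-\lambda_j\delta}$. By \eqref{eq:moment},
\[
n|\langle y_n,e_j^n\rangle|\le|\langle e_j'g_j,\chi_n\rangle|+Cn^{-1}j^{12}e^{-\lambda_j\delta/(2K)}.
\]
By duality, \eqref{eq:riesz} gives $\sum_n|\langle g,\chi_n\rangle|^2\le C\|g\|^2$ for every $g\in L^2(0,1)$. It remains to square the last display and to sum over $n$ and $j$.
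\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Assume (c). Apply a homogenized null control on $(0,\tau/3)$, and no control on $(\tau/3,2\tau/3)$. On the last third, use Corollary \ref{co:corr}, which applies by Lemma \ref{le:res}. This proves (b). Clearly (b) implies (a).

If (a) holds, then $\Gamma_E(\tau)<\infty$ by \eqref{eq:baire}. For $c$ supported in $E_k$, Lemma \ref{le:nec} and \eqref{eq:riesz} give
\[
|c|_2\le C\|F_c\|_{L^1(I)}+Ck^{-1/2}|c|_2,
\]
with $C$ independent of $k$. For large $k$ this is (H).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
We adapt the correction argument of \cite{BT}, with Corollary \ref{co:corr} in place of the correction at a single scale. We omit $z_0$ from the notation. A null control common to $E_k$ also steers the homogenized equation to zero. Hence $N_{E_k}\ge N_\infty$ and $\tau_{E_k}^*\ge\tau_\infty^*$.

Fix $\tau_1>0$ and $\delta\in(0,1]$. Use the homogenized norm-optimal control on $(0,\tau_1)$, and let $y_n$ be as in Lemma \ref{le:res}. Apply Corollary \ref{co:corr} in time $\delta$, with $y_n$ replaced by $0$ for $n\le k$. We get
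\[
N_{E_k}(\tau_1+2\delta)\le\max\Big\{N_\infty(\tau_1),\ e^{C/\delta}\Big(\sum_{n>k}n^2\|y_n\|^2\Big)^{1/2}\Big\}=N_\infty(\tau_1)
\]
for all large $k$. Taking $\tau_1=\tau-2\delta$, and then using the continuity of $N_\infty$, gives $N_{E_k}(\tau)\to N_\infty(\tau)$. Taking $\tau_1=\tau_\infty^*(M)$ gives $\tau_{E_k}^*(M)\le\tau_\infty^*(M)+2\delta$ for large $k$. So the optimal times converge too.

In both problems, weak-$*$ compactness yields optimal controls $u_k$ as soon as the value is finite. Extend them by zero. They are uniformly bounded null controls for the homogenized equation. By the convergence of the values, every weak-$*$ limit point is optimal for that equation. It is therefore the unique optimal control $u_\infty$. Since $u_\infty$ has constant modulus on its control cylinder, the convergence of the values also gives $\limsup\|u_k\|_{L^2}\le\|u_\infty\|_{L^2}$. Hence $u_k\to u_\infty$ in $L^2$. The uniform bound then gives convergence in every $L^p$ with $p<\infty$.
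\end{proof}

\appendix
\section{Appendix: Some properties of $\Lambda(2)$ sets}

The following lemma is known; see Miheev \cite{Mih} and Hare \cite{Hare}. We include the short proof, whose second half is Szemer\'edi's cube argument.

\begin{lemma}\label{le:sparse}
Every $\Lambda(2)$ set $E\subset\mathbb N$ satisfies \eqref{eq:sparse} for some $\gamma\in(0,1/8)$.
\end{lemma}

\begin{proof}
Suppose that $E$ contains a cube, that is, $2^d$ distinct numbers $n_0+\sum_{i\in S}h_i$ with $S\subset\{1,\dots,d\}$. For $|\omega_i|=1$, the polynomial $\ee(n_0x)\prod_i(1+\omega_i\ee(h_ix))$ has spectrum in $E$ and $L^2$ norm $2^{d/2}$. The mean of its $L^1$ norm over independent uniform $\omega_i$ is $(4/\pi)^d$. Since $4/\pi<\sqrt2$, there is a dimension $d$ for which $E$ contains no cube.

Let $Y_0=E\cap[1,X]$, with $X$ large, and suppose that $\#Y_0\ge4X^{1-2^{-d-1}}$. Define inductively $Y_{i+1}=Y_i\cap(Y_i-h_{i+1})$. Here $h_{i+1}\ge1$ maximizes the size of this set among the integers that are not a difference of two subset sums of $h_1,\dots,h_i$. For $i<d$, at most $3^d$ values are excluded. So, as long as $\#Y_i\ge4\cdot3^d+2$,
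\[
\#Y_{i+1}\ge\frac1X\Big(\binom{\#Y_i}{2}-3^d\,\#Y_i\Big)\ge\frac{(\#Y_i)^2}{4X}.
\]
By induction, $\#Y_i\ge4X^{1-2^{i-d-1}}\ge4X^{1/2}$ for $i\le d$. Any element of $Y_d$ then gives a cube of dimension $d$, a contradiction. Thus $\#(E\cap[1,X])\le4X^{1-2^{-d-1}}$ for large $X$, which implies \eqref{eq:sparse}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:H}]
By \eqref{eq:L1}, condition (H) implies that $E_k$ is a $\Lambda(2)$ set. Adding finitely many integers preserves this property, because $|c_n|\le\|f_c\|_{L^1}$.

Conversely, let $E$ be a $\Lambda(2)$ set and let $c$ be supported in $E$. H\"older's inequality $\|f_c\|_{L^1}\le\|f_c\|_{L^{1/2}}^{1/3}\|f_c\|^{2/3}$ gives $|c|_2\le C\|f_c\|_{L^{1/2}}$. The polynomial $f_c$ is $2i$ times the analytic projection of $s_c$. By Kolmogorov's theorem on conjugate functions \cite[Chapter VII]{Zyg}, $\|f_c\|_{L^{1/2}}\le C\|s_c\|_{L^1}$. With \eqref{eq:riesz}, we obtain
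\[
|c|_2\le C\|F_c\|_{L^1(0,1)}.
\]
If $I\supset(0,1/2)$, then (H) follows from $F_c(1-x)=-F_c(x)$. If $E\subset q\mathbb N$ with $q\ge1/|I|$, it follows from the $1/q$-periodicity of $F_c$.

Finally, let $E$ be a $\Lambda(p)$ set with $p>2$ and with gaps tending to infinity. If real frequencies $\xi_r$ are separated by at least $D$, the Montgomery--Vaughan inequality \cite{MV} gives
\[
\int_I\Big|\sum d_r\ee(\xi_rx)\Big|^2\dd x=\big(|I|+O(1/D)\big)\sum|d_r|^2 .
\]
Hence $\|s_c(l\,\cdot)\|_{L^2(I)}^2=(|I|/2+o(1))|c|_2^2$ as $k\to\infty$, uniformly in $l\ge1$ and in $c$ supported in $E_k$. Since $|b_1|>\sum_{l\ge2}|b_l|$, it follows that $|c|_2\le C\|F_c\|_{L^2(I)}$ for large $k$. Also $\|F_c\|_{L^p(0,1)}\le C|c|_2$, by \eqref{eq:riesz} and the $\Lambda(p)$ property. Interpolating $L^2(I)$ between $L^1(I)$ and $L^p(I)$ gives (H).
\end{proof}

\end{document}
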